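# Inconsistency of taut strings with local squeezing

Claude

*Autonomous unpublished manuscript*

**Abstract:** Consider observations $Y_i=f_*(i/n)+\varepsilon_i$ with independent standard Gaussian errors. The taut string estimator with local squeezing uses a localized total variation penalty whose weights are reduced, step by step, wherever the residuals fail a multiresolution test. We ask whether this estimator is consistent and show that it is not. For every $k$ there is a $k$ times continuously differentiable $f_*$ such that, along a subsequence of sample sizes and with probability tending to one, the fit reproduces a fixed positive fraction of the data up to $2/n$. Its mean squared error then stays bounded away from zero, and its number of local maxima is of order $n$. The same happens for a generic continuous function. These results hold for every squeezing factor and every starting value, with dyadic intervals as well as with all intervals. For sufficiently large thresholds, a change in the order of squeezing restores the optimal rates over Hölder classes of order at most one.

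## 1. Introduction

Let
$$Y_i=f_*(i/n)+\varepsilon_i,\qquad 1\le i\le n,$$
where $f_*:[0,1]\to\mathbb R$ is unknown and the $\varepsilon_i$ are independent standard Gaussian variables. For a tuning vector $\boldsymbol\lambda\in(0,\infty)^{n-1}$, the taut string fit $\hat{\boldsymbol f}$ is the minimizer of
$$\frac12\sum_{i=1}^n(f_i-Y_i)^2+\sum_{j=1}^{n-1}\lambda_j|f_{j+1}-f_j| .\tag{1}$$
Davies and Kovac (2001) proposed to choose $\boldsymbol\lambda$ by *local squeezing*, and Dümbgen and Kovac (2009, Section 5.2) carried the method over to general convex losses. One starts with a large constant vector. On every interval where the residuals are too large to be noise, the $\lambda_j$ are multiplied by a factor $\gamma<1$. This is repeated until no such interval is left. The aim is an adequate fit with few local extremes.

For constant $\boldsymbol\lambda$ the estimator is well understood. Rates are given by Mammen and van de Geer (1997), pointwise bounds by Zhang and Chatterjee (2023) and Chatterjee (2024), and limit distributions by Ghoshal, Goswami and Chatterjee (2026). There is also a theory for estimators which minimize modality or roughness *exactly* under multiresolution constraints; see Davies, Kovac and Meise (2009) and Grasmair, Li and Munk (2018).

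Less is known about the output of local squeezing. The asymptotic results of Davies and Kovac (2001) concern a fixed function with finitely many local extremes. Theorem 7.1 of Dümbgen and Kovac (2009) gives the optimal rate for Hölder continuous $f_*$, but only on intervals where the fit happens to be monotone. The multiresolution criterion itself is no protection against overfitting, since $\hat{\boldsymbol f}=\boldsymbol Y$ satisfies it. So one may ask whether the iteration stops in time, at least when $f_*$ is smooth.

We prove that it need not. The closest earlier observation known to us is a remark of Davies and Kovac (2004) that local squeezing of spectral densities can produce superfluous peaks. We know of no earlier inconsistency result for the method.

Section 2 specifies the procedure. Section 3 contains the main results and the construction behind them. In Section 4 we show that the failure can be avoided by squeezing in a different order. The longer proofs are collected in Section 5.

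## 2. The setting

Throughout, $n$ is a power of two, and limits are taken along such $n$.

### 2.1. Taut strings

We call $0,1,\dots,n$ *sites*. For sites $u<v$, the interval $[u,v]$ carries the observations $u+1,\dots,v$. Put
$$S_k:=\sum_{i\le k}Y_i,\qquad F_k:=\sum_{i\le k}\hat f_i,\qquad r_k:=F_k-S_k,$$
and $\lambda_0:=\lambda_n:=0$. By Lemma 2.2 of Dümbgen and Kovac (2009), the minimizer of (1) is characterized by
$$|r_k|\le\lambda_k,\qquad r_k=\lambda_k\ \text{ if }\hat f_k<\hat f_{k+1},\qquad r_k=-\lambda_k\ \text{ if }\hat f_k>\hat f_{k+1}.\tag{2}$$
Our main tool is the following consequence. It is a version for increments of $F$ of the level set argument familiar from pointwise bounds, cf. Chatterjee (2024).

**Lemma 2.1** *Let $a\le x<y\le b$ be sites and $t\in\mathbb R$. If $F_y-F_x>t(y-x)$, there are sites $a\le u<v\le b$ with $u<y$ and $v>x$ such that*
$$F_v-F_u-t(v-u)\ \ge\ F_y-F_x-t(y-x),$$
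*where $r_u=\lambda_u$ unless $u=a$, and $r_v=-\lambda_v$ unless $v=b$. If $F_y-F_x<t(y-x)$, the same holds with the displayed inequality and the signs of $\lambda_u,\lambda_v$ reversed.*

**Proof.** Take the first and the last index in $\{x+1,\dots,y\}$ with $\hat f_i>t$. Extend the range between them in both directions, within $\{a+1,\dots,b\}$, as long as $\hat f_i>t$. Call the result $\{u+1,\dots,v\}$. We have removed only nonpositive terms $\hat f_i-t$ and added only positive ones. The statements about $r_u$ and $r_v$ follow from (2). The second case is symmetric. □

### 2.2. Local squeezing

Fix $\gamma\in(0,1)$ and $\tau\ge2$, and let $\kappa:=\sqrt{\tau\log n}$. Let $\mathcal I_n$ be either the family of all intervals or the family of dyadic intervals $[2^jm,2^j(m+1)]$. An interval $[u,v]\in\mathcal I_n$ is *violated* if
$$|r_v-r_u|>\kappa\sqrt{v-u}.$$

**The algorithm.** Start with $\lambda_1=\dots=\lambda_{n-1}=\Lambda$, where $\Lambda$ is any measurable function of the data for which the fit is constant. In each round compute the fit and *squeeze* every site $j$ lying in a violated interval, that is, replace $\lambda_j$ by $\gamma\lambda_j$. Stop when no interval is violated.

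Every round squeezes a site with $\lambda_j>\kappa/2$, so the algorithm terminates. For $\tau=2$ it is the procedure of Dümbgen and Kovac (2009) for their Example I, with known variance and their first choice of bounds.

We shall use that
$$\max_{0\le u<v\le m}\frac{|\varepsilon_{u+1}+\dots+\varepsilon_v|}{\sqrt{v-u}}\ \le\ \sqrt{2\log m}+O_p(1),\tag{3}$$
which follows from Theorem 2.1 of Dümbgen and Spokoiny (2001).

## 3. Inconsistency

### 3.1. Main results

For $c>0$ let $\pi_n(f_*,c)$ be the probability that the final fit has all of the following properties:

- $|\hat f_i-Y_i|\le2/n$ for more than $cn$ indices $i$;
- $n^{-1}\sum_{i=1}^n(\hat f_i-f_*(i/n))^2>c$;
- $\hat{\boldsymbol f}$ has more than $cn$ local maxima.

The theorems below hold for each choice of $\gamma$, $\tau$, $\Lambda$ and $\mathcal I_n$ allowed in Section 2.2. We write $\|f\|_{C^k}:=\max_{0\le j\le k}\|f^{(j)}\|_\infty$.

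**Theorem 3.1** *For every integer $k\ge1$ there is a constant $c_k>0$, depending only on $k$, such that (a) and (b) hold for all $\eta>0$.*

**(a)** *There is an $f_*\in C^k[0,1]$ with $\|f_*\|_{C^k}\le\eta$ and $\limsup_n\pi_n(f_*,c_k)=1$.*

**(b)** $\ \lim_n\ \sup\{\pi_n(f,c_k):\|f\|_{C^k}\le\eta\}=1$.

*Moreover:*

**(c)** *For every positive sequence $\eta_n\to0$ there is an $f_*\in C^\infty[0,1]$ with $\limsup_n\pi_n(f_*,\eta_n)=1$.*

Thus the maximal risk does not tend to zero over any Hölder ball, and no rate of convergence holds for all infinitely differentiable functions.

In the sense of Baire category, failure is the rule. For $0<\alpha<1$ let $\mathcal H^\alpha$ be the closure of $C^\infty[0,1]$ in the Hölder norm of order $\alpha$, and let $\mathcal H^0:=C[0,1]$.

**Theorem 3.2** *For $0\le\alpha<1$, the functions $f_*$ with $\limsup_n\pi_n(f_*,c_1)=1$ contain a dense $G_\delta$ subset of $\mathcal H^\alpha$.*

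Nor does a bound on the modality of the signal control the modality of the fit.

**Theorem 3.3** *For every $\zeta\in(0,1)$ there are a number $K$ and uniformly bounded smooth functions $f_{*,n}$, each with at most $K$ intervals of monotonicity, for which the fit has more than $n^{1-\zeta}$ local maxima with probability tending to one.*

If $\tau>2$, then by (3) the function $f_{*,n}$ itself violates no interval, with probability tending to one. So local squeezing can miss the smallest adequate number of local extremes by a factor of order $n^{1-\zeta}$.

These are asymptotic statements. Our constants $c_k$ are extremely small, and we make no claim about the sample sizes used in simulations. The fixed functions we construct have infinitely many local extremes. Whether local squeezing is consistent for every fixed piecewise monotone function is not decided here, and neither is the corresponding question for quantiles.

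### 3.2. The construction

**The principle.** After an initial phase all $\lambda_j$ are of order $\kappa\sqrt n$. Suppose that an interval of length about $M\ll n$ is now violated. The violation may persist until the $\lambda_j$ at its ends have dropped to order $\kappa\sqrt M$. Meanwhile *every* $\lambda_j$ in the interval is multiplied by about $\sqrt{M/n}$, however small it already is.

We arrange for this to happen $L$ times in succession on nested intervals. Each of them reacts when the slope of $F$ exceeds a certain threshold. The slope is raised in $L$ steps by a chain of small features which set each other off.

**The profile.** Fix $\zeta\in(0,1)$ and put
$$L:=\lceil4/\zeta\rceil,\qquad\delta:=\frac1{100L},\qquad p_0:=0,\qquad p_l:=4^{-l-2}\quad(1\le l\le L).$$
Let $w$ be the largest power of two not exceeding $\delta p_L/100$. Define scales by
$$w_L:=w,\qquad q_l:=w_l^4\ \ (1\le l\le L),\qquad w_{l-1}:=q_l^2\ \ (2\le l\le L),\qquad w_0:=0 .$$
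Let $B$ be the continuous function which equals $6l\delta p_l$ on $[p_l-w,p_l+w]$ for $0\le l\le L$, vanishes outside $[0,2p_1]$, and is linear in the remaining gaps. Put
$$\varphi_l(d):=\sqrt d-(6l-10)\delta d,\qquad W_l(x):=\varphi_l(q_l)\,\bigl(1-|x/q_l-1|\bigr)^+,$$
and
$$G(x):=B(x)-\sum_{l=1}^L\bigl(W_l(x-w_{l-1})+W_l(x-p_l)\bigr).$$
The two translates of $W_l$ are the *tents of generation $l$*.

**The signal.** We call a continuous function $f_0$ *admissible* if the following holds for some $j\ge0$. On each interval $[m2^{-j},(m+1)2^{-j}]\subset[0,1]$, with midpoint $\xi$, the function $(x-\xi)(f_0(x)-f_0(\xi))$ does not change sign and vanishes identically on neither half.

Fix such an $f_0$ and a compact set $U\subset(0,1)$ in a neighborhood of which $f_0$ is locally constant. Let $M$ be the power of two in $[n^{1-\zeta},2n^{1-\zeta})$, and let $\nu:=n/M$. Let $Z_n$ be any nonempty set of multiples $z$ of $2M$ with $z/n\in U$.

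Let $G_n$ be the convolution of $G$ with $(\log n)\,\psi(\,\cdot\,\log n)$, where $\psi$ is a fixed smooth probability density supported in $[-1,1]$. Define
$$h_n(x):=\kappa\sqrt M\sum_{z\in Z_n}\Bigl(G_n\Bigl(\frac{nx-z}M\Bigr)-G_n\Bigl(\frac{nx-z-1}M\Bigr)\Bigr).$$
For large $n$ the summands have disjoint supports. Since $G$ is Lipschitz,
$$\|h_n\|_{C^k}=O\bigl(\kappa M^{-1/2}(\nu\log n)^k\bigr)\qquad\text{for each }k\ge0.\tag{4}$$
Since $G$ is piecewise linear, each summand has a bounded number of intervals of monotonicity. For the same reason $h_n$ is locally constant outside finitely many closed intervals of total length $O(1/\log n)$.

**Proposition 3.4** *Let $f_*=f_0+h_n$. Then the final tuning vector satisfies*
$$\min_{z\in Z_n}\ \mathbb P\bigl(\lambda_j\le1/n\ \text{ for }z\le j\le z+q_1M\bigr)\ \to\ 1 .$$

## 4. A different order of squeezing

The construction exploits that narrow parts of the tube are squeezed along with wide ones. This suggests the following modification.

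**Widest first.** Start with a constant $\Lambda\ge\kappa\sqrt n$. In each round let $\mathcal J$ be the set of sites lying in violated intervals, and let $\bar\lambda:=\max_{j\in\mathcal J}\lambda_j$. Squeeze only those $j\in\mathcal J$ with $\lambda_j=\bar\lambda$.

This procedure terminates for the same reason as before, though it may need more rounds. Its final fit $\tilde{\boldsymbol f}$ obeys a deterministic bound.

**Theorem 4.1** *Suppose that $|\varepsilon_{u+1}+\dots+\varepsilon_v|\le\kappa_0\sqrt{v-u}$ for all $u<v$, where $\kappa_0=(1-\beta)\kappa/2$ and $0<\beta<1$. Let $i,m\in\{1,\dots,n\}$ be such that $|f_*(k/n)-f_*(i/n)|\le\kappa/\sqrt m$ for all indices $k$ with $|k-i|\le2m$. Then*
$$|\tilde f_i-f_*(i/n)|\le\Bigl(9+\frac5{\gamma\beta}\Bigr)\frac\kappa{\sqrt m}.$$

If $\tau>8$, then by (3) the assumption on the errors holds for some fixed $\beta$ with probability tending to one. On a Hölder ball of order $\alpha\le1$ one may take $m$ of order $(n^{2\alpha}\log n)^{1/(2\alpha+1)}$. This gives
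$$\max_{1\le i\le n}|\tilde f_i-f_*(i/n)|=O_p\bigl((\log n/n)^{\alpha/(2\alpha+1)}\bigr)$$
uniformly over the ball, which is the optimal rate (Stone, 1982). For the same $\tau$, $\gamma$ and $\mathcal I_n$, the original procedure is inconsistent.

## 5. Proofs

We begin with two lemmas which limit the influence of long intervals.

**Lemma 5.1** *Let $f_*=f_0+h_n$. With probability tending to one there is a round in which $\lambda_1=\dots=\lambda_{n-1}\in(4\gamma\kappa\sqrt n,\,4\kappa\sqrt n]$.*

**Proof of Lemma 5.1.** With probability tending to one, the sum of $\varepsilon_i+h_n(i/n)$ over any interval is at most $\kappa\sqrt n$ in modulus. Assume this, and let $n$ be large. As $f_0$ is not constant, the constant fit has $\max_k|r_k|$ of order $n$, so $\Lambda>4\kappa\sqrt n$. It suffices to show that every site is squeezed whenever the tuning vector has a constant value $\lambda>4\kappa\sqrt n$.

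Suppose some site is not squeezed. With $j$ as in the definition of admissibility, take nested dyadic intervals of lengths $n,n/2,\dots,n2^{-j-1}$ containing this site. None is violated, and each shares an endpoint with its predecessor. Hence at all their endpoints
$$|r|\le\kappa\sqrt n\sum_{m\ge1}2^{-m/2}<3\kappa\sqrt n .$$
This applies to the endpoints $a,b$ and the midpoint $y$ of the interval of length $n2^{-j}$.

After subtracting a constant and possibly changing signs, $f_0\le0$ on $[a/n,y/n]$ and $f_0\ge0$ on $[y/n,b/n]$. Then $S_k\ge S_y-\kappa\sqrt n$ on $[a,b]$, while $S_a-S_y$ and $S_b-S_y$ are positive and of order $n$. Thus $F_a,F_b>F_y$, and the leftmost minimizer $k$ of $F$ on $[a,b]$ satisfies $\hat f_k<0\le\hat f_{k+1}$. By (2),
$$F_y\ge F_k=S_k+\lambda>S_y+3\kappa\sqrt n,$$
a contradiction. □

Call a round *long* if an interval of length at least $n/\sqrt{\log n}$ is violated in it.

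**Lemma 5.2** *Once all $\lambda_j$ are at most $4\kappa\sqrt n$, the number of further long rounds is bounded by a deterministic integer $D=o(\log n)$.*

**Proof of Lemma 5.2.** Let $m:=n/\sqrt{\log n}$. A violated interval $[u,v]$ of length at least $m$ has an endpoint with $|r|>\kappa\sqrt m/2$, and both its endpoints are squeezed. So it can be violated only $O(\log(n/m))$ times. There are at most $2n/m$ dyadic intervals of length at least $m$, which settles the dyadic case.

For the family of all intervals, cut $[0,n]$ into blocks of length $g$, a power of two in $(m/128,m/64]$. We claim that in each long round some block is squeezed entirely and contains a site with $\lambda_j>\kappa\sqrt m/4$.

By symmetry let $|r_v|>\kappa\sqrt m/2$, and let $[y,y+g]$ be the block with $y<v\le y+g$. If $|r_y|>\kappa\sqrt m/4$, the block $[y-g,y]\subset[u,v]$ will do. Otherwise $|r_v-r_y|>2\kappa\sqrt g$. Then $v=y+g$, or one of $[y,y+g]$ and $[v,y+g]$ is violated. In each case $[y,y+g]$ will do.

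A block can play this role only $O(\log(n/m))$ times. Hence $D=O((n/m)\log(n/m))=o(\log n)$. □

**Properties of the profile.** For $0\le l\le L$ let
$$A_l:=\bigcup_{j=0}^l[p_j-w_l,p_j+w_l]\ \cup\ \{x:|x|\ge1-w_l\}.$$
These sets increase with $l$. The tents have disjoint supports. Those of generation $l$ have height at most $2w_l^2$ and lie within $w_l/2$ of $p_0$ and $p_l$, respectively. Further, $0\le B\le\delta/10$ and $|B'|\le1/2$. This gives the first two of the following facts.

**(G.1)** $G$ vanishes outside $[0,1/32]$ and has oscillation at most $\delta/8$. On each component of $A_l$ its oscillation is at most $2w_l^2$.

**(G.2)** For $l<L$, a point outside $A_{l+1}$ has distance more than $w_{l+1}/2$ from $A_l$ and from all tents of generation at most $l+1$.

**(G.3)** If $u<v$ lie in different bounded components of $A_l$, then $v-u\ge p_L/2$ and
$$-\delta/4\le\frac{G(v)-G(u)}{v-u}\le6l\delta+\delta/4 .$$
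If $l\ge2$ and both components are among those around $p_0,p_l,p_{l-1}$, the quotient is at least $(6l-8)\delta-\delta/4$.

Indeed, by the choice of $w$ the quotient is within $\delta/4$ of the slope of the chord of $B$ between the two centers. This slope equals $6j\delta$ from $p_0$ to $p_j$. It lies in $(0,6i\delta)$ from $p_j$ to $p_i$ for $1\le i<j$, and it equals $(6j-8)\delta$ if $i=j-1$.

**(G.4)** For $l<L$ let $G^{(l)}$ be $G$ with the tents of generation at most $l+1$ omitted. If $0<d:=y-x\le1/4$, then
$$|G^{(l)}(y)-G^{(l)}(x)|\le\varphi_{l+2}(d)=\sqrt d-(6l+2)\delta d .$$

To see this, note that for $j\le L+1$ the function $\varphi_j$ is concave and increasing on $[0,1/4]$, with $\varphi_j(d)\ge d$. A tent of generation $j\ge l+2$ therefore changes by at most $\varphi_j(d)\le\varphi_{l+2}(d)$. The same is true of the sum of these tents, because it equals their maximum. This proves (G.4) if $B$ is constant on $[x,y]$. If $[x,y]$ meets no tent, the change is at most $d/2$. In the remaining case $d\ge w/2$, and the change is at most $d/2+2w^2\le d$.

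**Proof of Proposition 3.4.** We number the rounds $s=0,1,\dots$, beginning with the round in Lemma 5.1. After termination the algorithm is thought of as running idle. Throughout, $n$ is large, and $o(1)$ is uniform in $z$, in the round and in the sites involved.

*Step 0: Rescaling.* Choose $\rho>0$ such that $f_0$ is constant on $[\xi-\rho,\xi+\rho]\subset[0,1]$ for every $\xi\in U$. Fix $z\in Z_n$, and subtract $f_0(z/n)$ from the data and from all fits. Identify the site $k$ with $x=(k-z)/M$, and let $S(x),F(x),r(x),\lambda(x)$ denote
$$S_k-S_z,\quad F_k-S_z,\quad r_k,\quad\lambda_k,$$
each divided by $\kappa\sqrt M$. An interval $[x,y]$ of the family is now violated if $|r(y)-r(x)|>\sqrt{y-x}$, and $|r|\le\lambda\le4\sqrt\nu$ everywhere.

Let $R:=\lfloor\rho n\rfloor/M$. On $[-R,R]$ write $S=G^*+N$, where $G^*$ comes from $h_n$ and $N$ from the errors. By telescoping, $G^*$ is a constant plus a sum of translates of $G_n$ by distinct even integers. It has oscillation at most $\delta/8$, its Lipschitz constant is at most the Lipschitz constant $C_G$ of $G$, and $G^*=G+o(1)$ on $[-7/4,7/4]$.

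By the law of the iterated logarithm and (3), with probability tending to one uniformly in $z$,
$$|N(x)|\le(\log n)^{-1/4}\sqrt{|x|}\quad\text{for }|x|\le R,\tag{5}$$
$$|N(y)-N(x)|\le\sqrt{(1-\zeta/2)(y-x)}\quad\text{for }-1\le x<y\le1.\tag{6}$$
We assume (5) and (6). The rest of the proof is deterministic.

In a given round put $H:=S$ and $\lambda^\circ:=\lambda$ on $(-R,R)$, while $H(\pm R):=F(\pm R)$ and $\lambda^\circ(\pm R):=0$. (A similar endpoint correction appears in Ghoshal, Goswami and Chatterjee, 2026.) For sites $x<y$ in $(-R,R)$, Lemma 2.1 gives
$$\pm\bigl(F(y)-F(x)-t(y-x)\bigr)\le\max_{u,v}\Bigl[\pm\bigl(H(v)-H(u)-t(v-u)\bigr)-\lambda^\circ(u)-\lambda^\circ(v)\Bigr]^+,\tag{7}$$
where the maximum is over sites $-R\le u<v\le R$ with $u<y$ and $v>x$. Moreover,
$$|H(x)-G^*(x)|\le e(|x|),\qquad e(d):=(\log n)^{-1/4}\sqrt d+4\sqrt\nu\,d/R .$$
The function $e$ satisfies $e(d')\le e(d)(1+d'/d)$, and $e(d)=o(\sqrt d)$ uniformly for $0<d\le\nu/\sqrt{\log n}$. In particular, if $[u,v]$ meets $[-5/4,5/4]$, then
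$$H(v)-H(u)=G^*(v)-G^*(u)+o(1)(1+v-u).\tag{8}$$

We call the tuning vector *$l$-wide* if $\lambda(x)>1$ at all sites $x\notin A_l$.

*Step 1: If the tuning vector is $l$-wide, $-5/4\le x<y\le5/4$ and $d:=y-x$, then*
$$|F(y)-F(x)|\le(6l+1)\delta d+E,\tag{9}$$
*where $E=2w_l^2+o(1)$ if $[x,y]$ meets $A_l$, and $E=0$ otherwise.*

Apply (7) with the upper sign and $t=(6l+1)\delta$, and with the lower sign and $t=-\delta$. There are three kinds of pairs $(u,v)$.

(i) One of $u,v$ lies outside $A_l$. By (8) the bracket in (7) is at most $\delta/8+o(1)(1+v-u)-\delta(v-u)-1<0$.

(ii) Both lie in $A_l$, and either they lie in different components or $v-u\ge1/2$. Then the slope of $H$ between them lies in $[-\delta/2,6l\delta+\delta/2]$. For different bounded components this follows from (G.3) and (8). In all other cases $v-u\ge1/2$, and it follows from (8) and the bound on the oscillation of $G^*$. Again the bracket is negative.

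(iii) Both lie in the same component of $A_l$, and $v-u<1/2$. Then $[x,y]$ meets this component, and $[u,v]\subset[-7/4,7/4]$. By (G.1) and (8) the bracket is at most $2w_l^2+o(1)$.

This proves (9).

*Step 2: If the tuning vector is $l$-wide, $l<L$, and the round is not long, then no site outside $A_{l+1}$ is squeezed.*

Let $[x,y]$ contain such a site and have length $d<\nu/\sqrt{\log n}$. We show that $|r(y)-r(x)|\le\sqrt d$. Fix $d_0\in(0,w_1/2]$ with $(1+C_G)\sqrt{d_0}+\sqrt{1-\zeta/2}\le1$.

If $d\le d_0$, then $[x,y]$ misses $A_l$ by (G.2), and so lies in $(-1,1)$. By (9) and (6),
$$|r(y)-r(x)|\le(1+C_G)d+\sqrt{(1-\zeta/2)d}\le\sqrt d .$$

Next let $d_0<d\le1/4$. If $[x,y]$ meets $A_l$ or a tent of generation at most $l+1$, then $d>w_{l+1}/2$ by (G.2), and hence $4w_{l+1}^2\le\delta d/2$. So in any case $E$ and these tents together contribute at most $\delta d/2+o(1)$. By (8), (9) and (G.4),
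$$|r(y)-r(x)|\le(6l+1)\delta d+\varphi_{l+2}(d)+\delta d/2+o(1)=\sqrt d-\delta d/2+o(1)<\sqrt d .$$

Finally let $d>1/4$. Then $[x,y]\subset[-5d,5d]\subset(-R,R)$, so the pairs in (7) satisfy $|u|+|v|\le v-u+10d$. Consequently
$$|H(v)-H(u)|\le\delta/8+12e(d)+(v-u)\,e(d)/d .$$
Using (7) with $t=\pm e(d)/d$ we get $|F(y)-F(x)|\le\delta/8+13e(d)$. Taking $(u,v)=(x,y)$ gives the same bound for $|S(y)-S(x)|$. Thus $|r(y)-r(x)|\le\delta/4+26e(d)<\sqrt d$.

*Step 3: Forced violations.* Call $p_j$ *pinned* if some site within distance $w_{\max(j,1)}$ of $p_j$ has $\lambda\le w$. A pinned center stays pinned. The intervals $[0,q_l]$ and $[p_l,p_l+q_l]$ correspond to dyadic intervals of sites, so they belong to $\mathcal I_n$. We claim:

(a) If the tuning vector is $1$-wide and $j\in\{0,1\}$, then $[p_j,p_j+q_1]$ is violated or $p_j$ is pinned.

(b) If it is $l$-wide, $2\le l\le L$, and $p_0,p_{l-1}$ are pinned, then $[p_l,p_l+q_l]$ is violated or $p_l$ is pinned.

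(c) If it is $(l-1)$-wide, $2\le l\le L$, and $p_0,p_{l-1}$ are pinned, then $[0,q_l]$ is violated.

Put $t:=(6l-9)\delta$, with $l=1$ in case (a). If the interval $[x,y]$ in (a) or (b) is not violated, then $S(y)-S(x)=-\varphi_l(q_l)+o(1)$ yields
$$F(y)-F(x)\le(6l-10)\delta q_l+o(1)<t(y-x).\tag{10}$$

In case (a), (10) and the lower sign in (7) provide a pair $(u,v)$ with a positive bracket. As $t<-\delta$, it must be of kind (iii), so it lies in the component around $p_j$. Positivity of the bracket gives $\lambda(u)\le2w_1^2+o(1)\le w$. This proves (a).

In cases (b) and (c), let $a$ and $b$ be sites pinning $p_0$ and $p_{l-1}$. Consider any $[x,y]\subset[a,b]$ with $F(y)-F(x)<t(y-x)$. Lemma 2.1 provides sites $a\le u<v\le b$ with $u<y$, $v>x$ and
$$S(v)-S(u)+\lambda(u)+\lambda(v)<t(v-u)+4w,\tag{11}$$
where the term $4w$ can be dropped if $a<u$ and $v<b$. Since $v-u\le1$ and $t\le0.06$, this forces $\lambda(u),\lambda(v)<1$. So $u$ and $v$ lie in components of $A_l$ around $p_0$, $p_l$ or $p_{l-1}$. If these components were different, (G.3) would give
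$$S(v)-S(u)\ge t(v-u)+3\delta p_L/8-o(1),$$
contradicting (11). Hence $u$ and $v$ lie in the same component of $A_l$.

In case (b), apply this to (10). The component is the one around $p_l$, so $a<u<v<b$. Now (11) gives $\lambda(u)\le2tw_l+2w_l^2+o(1)\le w$, which proves (b).

In case (c), take $[x,y]=[w_{l-1},q_l]$. Here $u$ and $v$ would belong to $A_{l-1}$, hence to the same component of $A_{l-1}$. This is incompatible with $u<q_l$ and $v>w_{l-1}$. Therefore $F(y)-F(x)\ge t(y-x)$. Since $y-x=q_l(1-q_l)$ and $G$ has slope $-\varphi_l(q_l)/q_l$ on $[x,y]$,
$$r(q_l)-r(w_{l-1})\ge(\sqrt{q_l}+\delta q_l)(1-q_l)-o(1).$$
By (9) and (G.1) with $l-1$ in place of $l$, we have $|r(w_{l-1})-r(0)|\le w_{l-1}=q_l^2$. As $3\sqrt{q_l}<\delta$, it follows that $r(q_l)-r(0)>\sqrt{q_l}$. This proves (c).

*Step 4: Counting rounds.* In round $0$ the rescaled tuning vector has a constant value $\lambda_*\in(4\gamma\sqrt\nu,4\sqrt\nu]$. Let $T_-$ be the largest integer with $\lambda_*\gamma^{T_-+D}>1$, and let $T_+$ be the smallest integer with $\lambda_*\gamma^{T_+}\le w$. By Lemma 5.2,
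$$T_\pm=(1+o(1))\,T,\qquad T:=\frac{\log\sqrt\nu}{\log(1/\gamma)} .$$
In particular $0<T_-<T_+$, and $lT_+\le(l+1)T_-$ for $l\le L$.

First, the tuning vector is $l$-wide in all rounds $s\le(l+1)T_-$, for $0\le l\le L$. For $l=0$ this is clear. If it holds for $l-1$, then by Step 2 a site outside $A_l$ is squeezed only in long rounds up to round $lT_-$. It is thus squeezed at most $D+T_-$ times before round $(l+1)T_-$.

Second, $p_0,\dots,p_l$ are pinned from round $lT_+$ on, for $1\le l\le L$. Indeed, by induction, Step 3(a) or 3(b) applies in the $T_+$ rounds with $(l-1)T_+\le s<lT_+$. The center in question is either pinned in one of these rounds or squeezed in all of them. In both cases it is pinned afterwards.

Now consider the sites in $[0,q_1]$. In rounds $s\le T_-$ we have $\lambda>1$ throughout $[-1,1]$, so $p_0$ is not pinned, and $[0,q_1]$ is violated by Step 3(a). For $2\le l\le L$ and $(l-1)T_+\le s\le lT_-$, the larger interval $[0,q_l]$ is violated by Step 3(c).

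These $L$ ranges of rounds are disjoint, and each has length $(1+o(1))T$. In the original units, the final tuning parameters on $[z,z+q_1M]$ are therefore at most
$$4\kappa\sqrt n\;\nu^{-L/2+o(1)}\le n^{-3/2+o(1)},$$
because $L\zeta\ge4$. □

**A consequence of Proposition 3.4.** By (2), $|\hat f_i-Y_i|\le\lambda_{i-1}+\lambda_i$. On the event in the proposition this is at most $2/n$ for $z<i\le z+q_1M$. On this block $f_*$ is within $o(1)$ of a constant, and $\varepsilon_i$ exceeds both its neighbors with probability $1/3$.

By the law of large numbers, the block then contributes more than $q_1M/4$ both to the sum of squared errors and to the number of local maxima, with probability tending to one uniformly in $z$. By Markov's inequality, at least half of the blocks have all these properties, with probability tending to one.

Suppose that $U$ is a finite union of intervals of total length greater than $1/5$, and that $Z_n$ is as large as possible. Then eventually $\#Z_n\ge n/(10M)$, and so
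$$\pi_n(f_0+h_n,\ q_1/80)\to1 .\tag{12}$$
For $k\ge1$ let $c_k$ be the value of $q_1/80$ for $\zeta=1/(2k+2)$. With this $\zeta$, (4) gives $\|h_n\|_{C^k}\to0$.

We also note that, for fixed $n$ and $c$, Fatou's lemma shows $f\mapsto\pi_n(f,c)$ to be lower semicontinuous with respect to the supremum norm.

**Proof of Theorem 3.1.** Take a smooth nondecreasing $f_0$ with $f_0(1/2)=0$ which equals $-\mu$ on $[0,1/4]$ and $\mu$ on $[3/4,1]$. Scale it so that $\mu>0$ and $\|f_0\|_{C^k}\le\eta/2$. It is admissible, and (12) with $U=[0.76,0.99]$ proves (b).

For (a) we use a gliding hump argument. We construct smooth functions $f_j=f_{j-1}+h_{n_j}$, sample sizes $n_1<n_2<\cdots$ and numbers $d_j>0$ such that:

- $f_j$ is locally constant on an open subset of $(3/4,1)$ of measure greater than $1/5$;
- $h_{n_j}$ is supported in $(3/4,1)$, and $\|h_{n_j}\|_{C^k}\le2^{-j}\min(\mu,d_1,\dots,d_{j-1})$;
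- $\pi_{n_j}(f,c_k)>1-1/j$ whenever $\|f-f_j\|_\infty\le d_j$.

Given $f_{j-1}$, the second property shows that it is positive on $[3/4,1]$ and equals $f_0$ elsewhere. So it is admissible. The first property provides a set $U\subset(3/4,1)$ for which (12) holds with base function $f_{j-1}$. Every sufficiently large $n_j$ then works, and $d_j$ exists by semicontinuity.

The $f_j$ converge in $C^k$ to a function $f_*$ with $\|f_*\|_{C^k}\le\eta$ and $\|f_*-f_j\|_\infty\le d_j$ for all $j$. This proves (a).

For (c), use $k=j$ in the $j$-th step and take $n_j$ so large that also $\eta_{n_j}\le c_j$. Then the $f_j$ converge in every $C^k$, and $\pi_{n_j}(f_*,\eta_{n_j})>1-1/j$. □

**Proof of Theorem 3.2.** The set
$$O_j:=\{f\in\mathcal H^\alpha:\ \pi_n(f,c_1)>1-1/j\ \text{ for some }n\ge j\}$$
is open by semicontinuity. By Baire's theorem it suffices to show that it is dense.

Let $g$ be smooth. At the points $i2^{-m}$ choose values within $2^{-m}$ of those of $g$, with neighboring values distinct. Join them by rescaled copies of a fixed smooth step which is constant on the outer thirds of its interval and strictly monotone on the middle third.

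The resulting function $f_0$ is admissible and locally constant on an open set of measure $2/3$. As $m\to\infty$, it converges uniformly to $g$ with bounded Lipschitz constant, hence also in $\mathcal H^\alpha$. For fixed $m$ and $\zeta=1/4$, the functions $f_0+h_n$ converge to $f_0$ in $C^1$, and by (12) they eventually belong to $O_j$. □

**Proof of Theorem 3.3.** Use the monotone $f_0$ from the proof of Theorem 3.1, replace $\zeta$ by $\zeta/2$, and let $Z_n$ be a single point. Then $f_0+h_n$ has a bounded number of intervals of monotonicity. With probability tending to one, the fit has more than $q_1n^{1-\zeta/2}/4$ local maxima. □

**Proof of Theorem 4.1.** Assume $f_*(i/n)=0$, and put $\omega:=\kappa/\sqrt m$ and $c:=\beta/68$. Any interval of length $s$ splits into dyadic intervals, at most two of each length. The square roots of their lengths sum to at most $7\sqrt s$.

We first show that a site $j$ with $|j-i|\le m$ is never squeezed in a round with $\bar\lambda\le c\kappa\sqrt m$. Suppose that in such a round $j$ lies in a violated interval $[x,y]$ of length $d$. Then $\kappa\sqrt d<2\bar\lambda$, so $\sqrt d<2c\sqrt m$, and in particular $d<m/2$.

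Let $[a,b]:=[j-m,j+m]\cap[0,n]$. Move from $a$ towards $j$ along a dyadic decomposition until the first endpoint in $\mathcal J$ is reached. The intervals passed are not violated, so $|r_a|\le\bar\lambda+7\kappa\sqrt m\le8\omega m$. The same bound holds for $r_b$.

In the first case of Lemma 2.1 we have $r_v-r_u\le0$ unless $u=j-m$ or $v=j+m$, and then $v-u\ge m/2$. Hence always $r_v-r_u\le32\omega(v-u)$. Since $|f_*|\le\omega$ at the observations carried by $[a,b]$,
$$F_v-F_u\le33\omega(v-u)+\kappa_0\sqrt{v-u}.$$
With $t:=33\omega+\kappa_0/(2\sqrt d)$, the lemma therefore gives
$$F_y-F_x\le td+\sup_{s>0}\Bigl(\kappa_0\sqrt s-\frac{\kappa_0s}{2\sqrt d}\Bigr)=33\omega d+\kappa_0\sqrt d .$$
The lower bound is symmetric. Thus
$$|r_y-r_x|\le34\omega d+2\kappa_0\sqrt d\le(68c+1-\beta)\kappa\sqrt d=\kappa\sqrt d,$$
a contradiction. Consequently the final tuning vector has $\lambda_j\ge\gamma c\kappa\sqrt m$ whenever $0<j<n$ and $|j-i|\le m$.

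Now let $[u,v]$ be the largest interval carrying $i$ on which $\tilde f_k\ge\tilde f_i$. If $v-u\ge m$, take a subinterval of length $m$ carrying $i$. As no dyadic interval is violated,
$$m\tilde f_i\le\omega m+\kappa_0\sqrt m+7\kappa\sqrt m\le9\omega m .$$
If $s:=v-u<m$, then at least one of $u,v$ differs from both $0$ and $n$. By (2), $r_v-r_u=-\lambda_u-\lambda_v\le-\gamma c\kappa\sqrt m$. Hence
$$\tilde f_i\le\omega+\frac{\kappa_0}{\sqrt s}-\frac{\gamma c\kappa\sqrt m}s\le\omega+\frac{\kappa_0^2}{4\gamma c\kappa\sqrt m}\le\Bigl(1+\frac5{\gamma\beta}\Bigr)\omega .$$
The bound for $-\tilde f_i$ follows in the same way. □
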